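\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\mathop{\rm sign}\nolimits}
\begin{document}
\title{{\bf Hopfield Networks Arbitrarily Close to Highly Symmetric Ones
Can Be Universal (cyclic updating, real standard)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
We study recall in a network of $n$ neurons whose Hebb matrix is built from
$p$ distorted copies of one real standard vector. With equal distortions the
network stops after $O(n^3)$ flips in any order of updating. Now let the
distortions differ, by however little, from a common value $yp$, where $y>1/2$
is rational. For a suitable standard and suitable distortions, given to $O(n)$
binary digits, the network updated in cyclic order simulates a Turing machine
with a tape of length proportional to $n$. Predicting the fixed point it
recalls is PSPACE-complete. Off the diagonal, its connection matrix coincides
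with a matrix of rank two.
\end{abstract}

We consider a Hopfield type network of $n$ neurons that has been shown one
{\it standard}
$$\vec u=(u_1,\ldots,u_p,1,\ldots,1),\qquad \sum_{i=1}^p u_i^2=p,\eqno(1)$$
$p$ times, with one coordinate spoiled at each showing. The memorized patterns
are the rows of the $(p\times n)$-matrix
$${\bf S}=\left(\begin{array}{ccccccc}
(1-x_1)u_1&u_2&\ldots&u_p&1&\ldots&1\\
u_1&(1-x_2)u_2&\ldots&u_p&1&\ldots&1\\
\vdots&\vdots&\ddots&\vdots&\vdots&&\vdots\\
u_1&u_2&\ldots&(1-x_p)u_p&1&\ldots&1\end{array}\right).$$
The coordinates $u_i$ and the {\it distortions} $x_l$ are real. Put $q=n-p$,
and $u_i=1$, $x_i=0$ for $i>p$. The Hebb rule gives the connections
$$J_{ij}=u_iu_j(p-x_i-x_j)\quad(i\ne j),\qquad J_{ii}=0.\eqno(2)$$

When all $x_l$ equal $x$, these are the {\it highly symmetric} networks of
Litinsky [1,2]. For a general standard he obtains them from the patterns with
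coordinates $u_i-xQ_{il}$, $i\le p$, where $Q$ is an orthogonal matrix with row
sums $u_i$. Any two of those patterns have the same scalar product. Replacing
$x$ by $x_i$ in them again gives (2). So a network with nearly equal distortions
is also the Hebb network of patterns that are close, entry by entry, to a highly
symmetric set.

An {\it update} of neuron $i$ gives $\sigma_i=\pm1$ the sign of the field
$h_i=\sum_jJ_{ij}\sigma_j$, and leaves it unchanged if $h_i=0$. An update that
changes $\sigma_i$ is a {\it flip}. Every flip strictly increases
$F=\sum_{i,j}J_{ij}\sigma_i\sigma_j$. A {\it sweep} updates the neurons
$1,\ldots,n$ in this order, and {\it cyclic recall} repeats sweeps until a
fixed point is reached.

The network has seen only one standard, but it may have exponentially many fixed
points [1]. We ask: {\it can one tell which of them it will recall from a given
initial state, and does the answer depend on the distortions being exactly
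equal?} By the {\it recall problem} we mean the following: given rational $u_i$
and $x_l$, an initial state and a neuron, find the value of this neuron at the
end of cyclic recall.

The papers [1,2] concern fixed points and ground states, and [2] treats general
standards and unequal distortions separately. They do not study the dynamics.
It is known that general symmetric networks can take exponential time to
stop [3] and can simulate computations in polynomial space [4,5]. Predicting
the outcome of their local search is PSPACE-complete [6], even with at most four
connections per neuron [7], and even when the connection strengths are squared
distances between points in a space of unrestricted dimension [8]. These results
place no bound on the rank of the connection matrix. In (2), by contrast,
$J_{ij}=u_iv_j+v_iu_j$ with $v_i=(p/2-x_i)u_i$, so the neurons interact only
through two linear forms. Our answer consists of two theorems.

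\medskip
{\bf Theorem 1.} {\it From any initial state and in any order of updating, the
network (1), (2) makes

(a) at most $5n^3$ flips if $x_1=\ldots=x_p$, for any real standard;

(b) at most $16(dn)^3$ flips if all $u_i$ are integer multiples of $1/d$, where
$d$ is a positive integer, for any real distortions.}

\medskip
{\bf Theorem 2.} {\it Fix a rational $y>1/2$, a number $\delta>0$ and a
deterministic one-tape Turing machine $\cal M$. For every $L\ge2$ one can
construct, in time polynomial in $L$, a network (1), (2) with $n=O(L)$ neurons,
one of them distinguished, whose parameters are rational numbers of $O(L)$
binary digits with
$$|x_l-yp|<\delta,\qquad l=1,\ldots,p.\eqno(3)$$
Every input on which $\cal M$ halts using at most $L$ tape squares is encoded,
in polynomial time, by an initial state of this network. Cyclic recall from that
state lasts at least as many sweeps as $\cal M$ makes steps, and ends with the
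distinguished neuron equal to $+1$ if and only if $\cal M$ accepts.

In particular, the recall problem for networks satisfying (3) is
PSPACE-complete.}

\medskip
Thus the exact symmetry is essential. If the distortions in Theorem 2 are
replaced by their common approximate value $yp$, the network stops after at most
$5n^3$ flips. Rank two cannot be lowered either: up to a positive factor, every
symmetric matrix of rank one agrees off the diagonal with (2) for $p=n$ and
$x_l\equiv0$ or $x_l\equiv p$, so Theorem 1(a) applies to it. Theorem 1(b)
covers the standard $(1,\ldots,1)$. It also shows that a standard specified to
many digits is necessary for recall to be exponentially long.

\medskip
{\bf Proof of Theorem 1(a).} Let $x$ be the common distortion, and put
$X=\pm\sum_{i\le p}u_i\sigma_i$ and $Y=\sum_{i>p}\sigma_i$. For a suitable choice
of the sign we have, up to a constant,
$$F=AX^2+2BXY+pY^2,\qquad A=p-2x,\quad B=|p-x|.$$
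A flip changes exactly one of $X,Y$, either {\it up} or {\it down}. The
increment of $F$ equals this change times the mean of the corresponding partial
derivative, $F_X$ or $F_Y$, at the two ends of the flip.

Call an $X$-flip {\it regular} if $F_X$ has the same nonzero sign at both ends.
This sign is then the direction of the flip. Call the other $X$-flips
{\it crossings}. (Counting crossings is an idea familiar from local search for
scheduling on two machines; cf. [9].) There are none if $A=0$. If $A\ne0$, put
$Z=X+BY/A$, so that $F=AZ^2+(p-B^2/A)Y^2$. In a crossing of neuron $i$ the old
and new values satisfy $|Z|+|Z'|=2|u_i|$ and $|Z|\ne|Z'|$. Hence $|u_i|$ lies
strictly between $|Z|$ and $|Z'|$. Along the visited states with a given $Y$,
the number $|Z|$ is strictly monotone, because $F$ increases. So each neuron
makes at most one crossing for each $Y$, and there are at most $p(q+1)\le n^2$
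crossings.

Consider a stretch of flips without crossings. After an upward $X$-flip we have
$F_X>0$, which forbids a downward $X$-flip. After an upward $Y$-flip we have
$F_Y>2p$, which forbids a downward $Y$-flip. Since $B\ge0$, an upward flip of
either variable preserves the inequality for the other one. The same holds with
the directions reversed. Therefore two consecutive flips of the same variable
have the same direction. Moreover, once two consecutive flips of different
variables have the same direction, all later flips of the stretch have it too.
Until that happens, the $X$-flips all go one way and the $Y$-flips the other.

The stretch thus splits into two parts, in each of which $X$ and $Y$ are
monotone. In such a part no neuron flips twice. The total number of flips is at
most $n^2+2n(n^2+1)\le5n^3$. $\square$

\medskip
{\bf Proof of Theorem 1(b).} Multiply all $n$ coordinates $u_i$ by $d$, discard
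the neurons with $u_i=0$, and absorb the sign of $u_i$ into $\sigma_i$. The $u_i$
are now positive integers, and $\Lambda=\sum u_i\le dn$ by (1). We may assume
that at least two neurons remain. With $a_i=p/2-x_i$ we have $F=2G+{\rm const}$,
where
$$G=UV,\qquad U=\sum u_i\sigma_i,\qquad V=\sum a_iu_i\sigma_i.$$
For a flip of neuron $i$, let $m=\sum_{j\ne i}u_j\sigma_j$ and let $G_\pm$ be the
values of $G$ at $\sigma_i=\pm1$. Expanding the products gives
$$(m\pm u_i)\,\frac{G_+-G_-}{2u_i}=G_\pm+a_i(m^2-u_i^2).\eqno(4)$$

Call the flip {\it exceptional} if $|m|<u_i$ or $G_+G_-\le0$. Since $G$ strictly
increases, at most two flips have $G_+G_-\le0$. These include all flips with
$|m|=u_i$. If $|m|<u_i$, then (4) shows that $a_i(u_i^2-m^2)$ lies strictly
between $G_+$ and $G_-$, so each such pair $(i,m)$ occurs at most once. There are
therefore at most $2+\sum(2u_i-1)\le2\Lambda$ exceptional flips.

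In a stretch without exceptional flips, $\sgn U$ and $\chi=\sgn G$ are constant
and nonzero. The integers $\mu$ with $u_i<\mu\le\Lambda$ and
$$\chi\,[G+a_i(\mu^2-u_i^2)]>0$$
form an initial segment of that range, because the left side is affine in
$\mu^2$ and positive at $\mu=u_i$. Let $\kappa_i(G)$ be $u_i+\frac12$ plus their
number. By (4), a flip of neuron $i$ changes $|U|$ by
$2u_i\chi\sgn(\kappa_i-|m|)$, where $\kappa_i$ is taken before the flip. We now
use the usual energy argument for integer networks [10], with the function
$$\Phi=\chi\Bigl(2\sgn U\sum_j\kappa_j(G)u_j\sigma_j-U^2\Bigr).$$
If the $\kappa_j$ are held at their old values, the flip increases $\Phi$ by
$4u_i\bigl|\kappa_i-|m|\bigr|\ge2$. Each $\kappa_j$ is monotone along the stretch
and varies by at most $\Lambda$. So the changes of the $\kappa_j$ decrease $\Phi$
by at most $2\Lambda^2$ in total. Also $-4\Lambda^2\le\chi\Phi\le3\Lambda^2$.
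Hence the stretch has at most $\frac92\Lambda^2$ flips, and the total is at most
$2\Lambda+\frac92\Lambda^2(2\Lambda+1)\le16\Lambda^3$. $\square$

\medskip
Theorem 2 follows from three simulations. First the network imitates a system in
which all variables respond to a single weighted sum. Then this sum is made to
act as a pointer into a list of cells. Finally the list is programmed. Widely
separated weights are a standard tool [6], and the use of a binary counter to
drive a symmetric network is due to Orponen [4]. The difficulty here is that
control, memory and counters all have to share one sum.

A {\it threshold system} consists of variables $\zeta_1,\ldots,\zeta_N\in\{0,1\}$,
positive integer weights $w_i$ and thresholds $\theta_i\in\mathbb Z+\frac12$. An
update of the $i$-th variable sets
$$\zeta_i=1\ \mbox{ if }\ \sum_{j\ne i}w_j\zeta_j<\theta_i,\qquad
\zeta_i=0\ \mbox{ otherwise}.\eqno(5)$$

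\medskip
{\bf Lemma 1.} {\it Fix $y$ and $\delta$ as in Theorem 2. Given a threshold
system with $w_i,|\theta_i|<2^b$, one can construct in polynomial time a network
(1)--(3) with $n=O(N)$ and rational parameters of $O(b+\log N)$ digits, together
with a state of its last $n-N$ neurons. Started in this state, these neurons
never flip, and the first $N$ neurons obey (5) with $\sigma_i=2\zeta_i-1$.}

\medskip
{\bf Proof.} Put $\gamma=2y-1$. Choose $q\ge2$, depending only on $y$, so that
$\Delta=q(1-y)/\gamma$ is an integer. Note that $q+\Delta=qy/\gamma>0$. Let $m$ be
the least positive integer with $2m^2\ge N+3$, and put $p=2m^2+\Delta^2$. Enlarge
the system to $p-3$ variables by adding variables with weight $1$, threshold
$-\frac12$ and value $0$. Under (5) these stay equal to $0$.

Let $\omega=\sum w_i^2$. For a small rational $t>0$ put
$$\eta=\frac{4mt}{2+t^2\omega},\qquad v=m\,\frac{2-t^2\omega}{2+t^2\omega},
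\qquad\mbox{so that}\quad\eta^2\omega+2v^2=2m^2.$$
For $i\le p-3$ set
$$u_i=\eta w_i,\qquad x_i=p(y+\eta\tau_i),\qquad
\tau_i=\frac{\gamma}{q+\Delta}\Bigl(\sum_{j\ne i}w_j-2\theta_i\Bigr).$$
The next three neurons have distortion $yp$, coordinates $v,v,\Delta$ and states
$+1,-1,+1$. The last $q$ neurons have state $+1$. Then (1) holds.

Since $\gamma\Delta=q(1-y)$, formula (2) gives, for $i\le p-3$ and with sums over
$j\le p-3$,
\begin{align*}
\frac{h_i}{pu_i}&=-\eta\sum_{j\ne i}w_j\sigma_j(\gamma+\eta\tau_i+\eta\tau_j)
-\Delta(\gamma+\eta\tau_i)+q(1-y-\eta\tau_i)\\
&=-2\gamma\eta\Bigl(\sum_{j\ne i}w_j\zeta_j-\theta_i+O(\eta)\Bigr).
\end{align*}
The difference $\sum_{j\ne i}w_j\zeta_j-\theta_i$ has absolute value at least
$\frac12$. So for small $t$ these neurons obey (5).

For the next three neurons, $h_i=pu_i(\gamma u_i\sigma_i+O(\eta))$. Here either
$|u_i|\ge1$, and then $\sigma_ih_i>0$, or $u_i=0$, and then $h_i=0$. For the last
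$q$ neurons,
$$h_i/p=q-1+q(1-y)^2/\gamma+O(\eta)>0.$$
None of these neurons flips. The numbers $\omega$ and $|\tau_i|$, and the constants
in the $O(\eta)$ terms, are bounded uniformly over the states by a fixed
polynomial in $N2^b$. Hence a power $t=2^{-O(b+\log N)}$ ensures all the
inequalities above, and (3) as well. $\square$

\medskip
A {\it pointer machine} is a list of cells $1,\ldots,N$, each either empty
($z_i=0$) or full ($z_i=1$). Cell $i$ has an integer {\it address} $\alpha_i$, an
integer {\it shift} $c_i$ and a {\it grade} $r_i$. The addresses satisfy
$\alpha_1\le\ldots\le\alpha_N$, and the grades are a permutation of $1,\ldots,N$.
The {\it pointer} is
$$P=P_0+\sum_ic_iz_i,$$
where $P_0$ is a given integer. One {\it step} is the following operation:
$$\begin{array}{l}
\mbox{fill the first empty cell $i$ with $\alpha_i\ge P$,}\\
\mbox{and empty all cells $j>i$ with $r_j<r_i$.}
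\end{array}\eqno(6)$$
If there is no such cell $i$, the machine halts. Put
$C=1+|P_0|+\sum|c_i|+\max|\alpha_i|$.

\medskip
{\bf Lemma 2.} {\it For every pointer machine there is a threshold system with
$2N$ variables, and explicit parameters of $O(N+\log C)$ digits, in which one
sweep performs one step (6). A state in which the machine halts corresponds to a
fixed point.}

\medskip
{\bf Proof.} Put $W_i=10^{r_i}C$. Then
$$C+\sum_{j:\,r_j<r_i}W_j<W_i/9.\eqno(7)$$
Cell $i$ is represented by a variable $f_i$ of weight $W_i+c_i$ and a variable
$g_i$ of weight $W_i$. The state $z$ corresponds to $f_i=z_i$, $g_i=1-z_i$. The
order of updating is $f_1,\ldots,f_N$, followed by the $g_i$ in order of
decreasing grade. The weighted sum of all the variables differs by an integer
constant from
$$T=P_0+\sum_ic_if_i+\sum_iW_i(f_i+g_i-1).$$
We can therefore choose the thresholds so that (5) reads as follows:
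\begin{align*}
f_j\mbox{ is set to }1&\iff T-(W_j+c_j)f_j<\alpha_j+\tfrac12,\\
g_j\mbox{ is set to }1&\iff T-W_jg_j<-\tfrac12W_j+\tfrac12.
\end{align*}
Thus $f_j$ turns on exactly when $T\le\alpha_j$. It turns off exactly when $T$
exceeds $W_j+c_j+\alpha_j+\frac12$, a number within $C$ of $W_j$.

At the beginning of a sweep $T=P$ and $|T|<C$. As long as this holds, no $f_j$
turns off. So the first of the $f_j$ to change is the $f_i$ selected by (6), and
if the machine has halted then none of them changes. Suppose $f_i$ has turned on.
By (7),
$$\tfrac89W_i<T<\tfrac{10}9W_i,$$
and this remains true when any variables $f_j$ with $r_j<r_i$ are turned off. In
this range no further $f_j$ turns on, since $T>C$. A variable $f_j=1$ with
$r_j<r_i$ turns off when its turn comes, since $W_j+C<W_i/9$. A variable $f_j=1$
with $r_j>r_i$ stays on, since $W_j-C\ge9W_i$. After the first half of the sweep,
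therefore, $f$ equals the next state $z'$ of the machine. (If the machine has
halted, put $z'=z$.)

When $g_j$ is updated, we may assume by induction that $g_k=1-z_k'$ for all $k$
of higher grade. By (7), $T-W_jg_j$ then differs from $W_j(z_j'-1)$ by less than
$W_j/9$. Hence $g_j$ is set to $1-z_j'$. $\square$

\medskip
{\bf Lemma 3.} {\it For a fixed $\cal M$ and every $L\ge2$ one can construct, in
polynomial time, a pointer machine with $O(L)$ cells, one of them distinguished,
and with $C$ polynomial in $L$. Started from an encoding of an input on which
$\cal M$ halts within $L$ squares, it makes at least as many steps as $\cal M$ and
then halts. The distinguished cell is then full if and only if $\cal M$ accepts.}

\medskip
{\bf Proof.} {\it The program.} Write a configuration of $\cal M$ as a word
$a_1\ldots a_L$ over a finite alphabet $\cal A$. The letter at the head also
records the state of $\cal M$. The next configuration is given by a local rule
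$a_j'=\phi(a_{j-1},a_j,a_{j+1})$, where $a_0$ and $a_{L+1}$ are blank. A halting
computation has fewer than $|{\cal A}|^L$ steps.

We use two {\it banks}, $\beta=0,1$. Each has $M=L|{\cal A}|$ {\it slots}, indexed
by the pairs $(j,a)$ and numbered $1,\ldots,M$. A bank {\it holds} a word if
exactly the slots $(j,a_j)$ are marked. There are two operations. A {\it test} of
a slot reports whether it was marked, and leaves it marked. {\it Clearing} a bank
removes all its marks.

{\it Pass} $\beta$ begins with bank $\beta$ holding a configuration and the other
bank clear. For $j=1,\ldots,L$ it tests the slots $(j,a)$ of bank $\beta$ in turn
until it meets the marked one, and so learns $a_j$. If $a_j$ records a final
state of $\cal M$, the program accepts or rejects accordingly. Otherwise, if
$j\ge2$, it marks the slot $(j-1,a'_{j-1})$ of the other bank by testing it. After
$j=L$ it also marks $(L,a_L')$ there, clears bank $\beta$, and starts pass
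$1-\beta$.

This is a finite program. An {\it instruction} specifies the current pass, the
slot to be tested, and the last three letters read (or as many as have been
read). It has two successors, one for each result of the test. A successor is
another instruction or one of ``clear bank $\beta$'', ``accept'' and ``reject''.
Successors for results that cannot occur are chosen arbitrarily. Each slot is
named by at most $R$ instructions, where $R$ depends only on $\cal M$. During a
pass each slot is tested at most once, so each instruction is executed at most
once.

{\it The cells.} Let $H$ be the least integer with $2^H>|{\cal A}|^L$, and put
$$D=MR+H+1,\qquad b_0=D,\qquad b_1=(4L+10)D,\qquad P_0=(2L+6)D.$$
The list consists of five groups of cells, placed in order of address:
\begin{center}
\begin{tabular}{l|l|c}
group&addresses&order of grades\\ \hline
counter 0&level $k=1,\ldots,H$ at $D-k$&3\\
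bank 0&slot $\mu=1,\ldots,M$ at $b_0+\mu R$&1\\
counter 1&level $k=1,\ldots,H$ at $3D-k$&5\\
relays&from $3D$ to $b_1-D$, given below&2\\
bank 1&slot $\mu=1,\ldots,M$ at $b_1+\mu R$&4
\end{tabular}
\end{center}
Each slot and each level consists of a first and a second cell with the same
address. The last column orders the groups by grade, from lowest to highest.
Within a bank, and among the relays, the grade increases along the list. Within a
counter it increases with the level, and the first cell of a level has a lower
grade than the second. Rule (6) now has the following effect:
$$\begin{array}{l}
\mbox{filling a bank cell or a relay empties nothing;}\\
\mbox{filling a cell of counter $\beta$ empties exactly the lower levels}\\
\mbox{\quad of this counter, all of bank $\beta$, and all the relays.}
\end{array}\eqno(8)$$

A slot is marked when its first cell is full. In bank $\beta$ the first cell of
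each slot has shift $e_\beta$ and the second has shift $2e_\beta$, where $e_0=2D$
and $e_1=-2D$. Put $P^{(\beta)}=P_0+Le_\beta$, that is,
$$P^{(0)}=b_1-4D,\qquad P^{(1)}=6D.$$
In counter $\beta$ the first cells have shift $0$. The second cell of level $k<H$
has shift equal to the address of level $k+1$ minus $P^{(1-\beta)}$. The second
cell of level $H$ will not be used; give it shift $0$.

Each instruction and each successor has an {\it entry}, which is a value of the
pointer. The $\nu$-th instruction naming slot $\mu$ of bank $\beta$ has the entry
$$\pi=b_\beta+(\mu-1)R+\nu,\qquad1\le\nu\le R.$$
The first cells in the list with address at least $\pi$ are the two cells of this
slot. The entry of ``clear bank $\beta$'' is the address of level 1 of counter
$\beta$. The entry of ``accept'' is $3D$. The entry of ``reject'' is $b_1+D$,
which exceeds every address.

A {\it relay} from $\alpha$ to $\alpha'$ is a cell with address $\alpha$ and shift
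$\alpha'-\alpha$. For each instruction, with entry $\pi$ in bank $\beta$, we place
a relay from $\pi+e_\beta$ to the entry of its successor for ``unmarked'', and a
relay from $\pi+2e_\beta$ to the entry of its successor for ``marked''. The
addresses of these relays lie in the four disjoint open intervals
$$(3D,4D),\quad(5D,6D),\quad(b_1-2D,\,b_1-D),\quad(b_1-4D,\,b_1-3D),$$
so they are all different. Three more relays have addresses outside these
intervals. For $\beta=0,1$, one leads from $P^{(\beta)}$ to the entry of the first
instruction of pass $\beta$. The third leads from $3D$ to $b_1+D$, and it is the
distinguished cell. There are $O(L)$ cells in all, and all addresses and shifts
are $O(L^2)$.

{\it The run.} We claim that at the beginning of pass $\beta$ the full cells are
exactly the following: the first cells of the $L$ slots of bank $\beta$ that hold
the current configuration, and those first cells of each counter that spell in
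binary how many times its bank has been cleared. We start the machine in such a
state, with $\beta=0$ and both counters at zero.

In such a state $P=P^{(\beta)}$, and the relay at this address sends the pointer
to the first instruction. Suppose the pointer is at the entry $\pi$ of an
instruction naming a slot of bank $\beta'$. If the slot is unmarked, (6) fills
its first cell and the pointer becomes $\pi+e_{\beta'}$. If the slot is marked,
(6) fills its second cell, which is empty because the slot has not yet been
tested in this pass, and the pointer becomes $\pi+2e_{\beta'}$. The relay at the
new address is empty, because the instruction has not been executed before in
this pass. It is filled at the next step and sends the pointer to the correct
successor. By (8), nothing is emptied during these steps.

Suppose the pass reaches ``clear bank $\beta$''. In the other bank exactly $L$
first cells and no second cells are then full. The pointer is at level 1 of
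counter $\beta$. Whenever a cell of this counter is filled, (8) empties bank
$\beta$, the relays and the lower levels. The pointer then equals $P^{(1-\beta)}$
plus the shift of the cell just filled, since the other full counter cells have
shift $0$. If the first cell of the current level was already full, the second is
filled and the pointer moves to the next level. At the lowest level whose first
cell is empty, that cell is filled and the pointer becomes $P^{(1-\beta)}$. Such a
level exists, by the choice of $H$. The counter has increased by one and all its
second cells are empty. This proves the claim for the next pass.

Each completed pass performs one step of $\cal M$. On ``reject'' the pointer is
$b_1+D$, and the machine halts with the distinguished cell empty. On ``accept''
it fills this cell and then halts. $\square$

\medskip
{\bf Proof of Theorem 2.} Apply Lemmas 3, 2 and 1 in turn. The threshold system
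has $O(L)$ variables and parameters of $O(L)$ digits, so the same is true of the
network. The distinguished neuron is the variable $f_i$ of the distinguished
cell. Every language in PSPACE is decided by a one-tape machine with $L$
polynomial in the length of the input, so the recall problem is PSPACE-hard. It
belongs to PSPACE because recall always stops and can be followed while storing
only the current state. $\square$

\medskip
Theorem 2 is a worst-case statement about cyclic updating. We make no claim about
typical distortions, about a random order of updating, or about $y\le1/2$. Taking
for $\cal M$ a machine that counts to $2^{\Omega(L)}$, we see that under (3) cyclic
recall can last $2^{\Omega(n)}$ sweeps, although $F$ increases at every flip.

The results also have a meaning for the Ising model. Rule (5) is the
zero-temperature dynamics of an infinite-range antiferromagnet with couplings
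$-w_iw_j$ in local fields. By Lemmas 2 and 3, once such fields are allowed,
predicting the outcome of cyclic updating is PSPACE-complete even for couplings
of rank one. In the network (2) there are no external fields. Their role is played
by the arbitrarily small differences between the distortions.

\vskip 2mm
\noindent[1] L.B.Litinsky. Highly symmetric neural networks of Hopfield type
(exact results). arXiv:cond-mat/9804165 (1998)

\noindent[2] L.B.Litinskii. Fixed points of Hopfield type neural networks.
arXiv:cond-mat/9906197 (1999)

\noindent[3] A.Haken, M.Luby. Steepest descent can take exponential time for
symmetric connection networks. Complex Systems {\bf 2}, 191 (1988)

\noindent[4] P.Orponen. The computational power of discrete Hopfield nets with
hidden units. Neural Computation {\bf 8}, 403 (1996)

\noindent[5] J.\v{S}\'{\i}ma, P.Orponen, T.Antti-Poika. On the computational
complexity of binary and analog symmetric Hopfield nets. Neural Computation
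{\bf 12}, 2965 (2000)

\noindent[6] A.A.Sch\"affer, M.Yannakakis. Simple local search problems that are
hard to solve. SIAM J. Comput. {\bf 20}, 56 (1991)

\noindent[7] B.Monien, T.Tscheuschner. On the power of nodes of degree four in the
local max-cut problem. In: Algorithms and Complexity, CIAC 2010

\noindent[8] B.Manthey, N.Morawietz, J.van Rhijn, F.Sommer. Complexity of local
search for Euclidean clustering problems. arXiv:2312.14916 (2023)

\noindent[9] P.Brucker, J.Hurink, F.Werner. Improving local search heuristics for
some scheduling problems. Part II. Discrete Appl. Math. {\bf 72}, 47 (1997)

\noindent[10] E.Goles-Chacc, F.Fogelman-Souli\'e, D.Pellegrin. Decreasing energy
functions as a tool for studying threshold networks. Discrete Appl. Math.
{\bf 12}, 261 (1985)
\end{document}
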